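# POSTERIOR WELFARE REGRET VIA A SINGLE MOMENT BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of CUBO bounds the welfare regret of a policy optimized under Bayesian-bootstrap weights and a cross-fitted nuisance draw. Its original proof controls sampling error and bootstrap error separately, and then applies a concentration inequality. We give a simpler proof by centering the posterior welfare at the population. Once the weights are fixed, the two errors form one sum of independent terms on each fold. An elementary moment bound for that sum, proved here in full, gives both the theorem and its finite-sample form. The assumptions are unchanged, the constants are explicit, and no logarithmic factor is lost.

## 1 INTRODUCTION

A learned treatment rule is commonly judged by its regret, the welfare it loses against the best rule in its class (Manski, 2004). For a class of VC dimension $v$, empirical welfare maximization has regret of order $\sqrt{v/n}$ (Kitagawa & Tetenov, 2018), and orthogonal scores preserve this order when nuisances are estimated accurately enough (Athey & Wager, 2021).

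Bayesian versions of this guarantee concern the rule that is optimal for a posterior draw. Ye (2026) treats a Dirichlet-process posterior with known propensity. Theorem 1 of the CUBO paper (Anonymous, 2026) treats the Bayesian bootstrap together with a cross-fitted nuisance posterior.

The CUBO proof, the only proof of that theorem known to us, meets three difficulties with three lemmas. First, sampling error must be bounded uniformly over policies, which is done by symmetrization and an entropy integral. Second, the bootstrap weights are dependent. They are rewritten as normalized exponentials, the normalizer is controlled, and the exponentials are symmetrized in turn. Third, the bound must hold with high probability over the data, which is obtained from McDiarmid's inequality on each fold.

We remove the second and third steps and make the first elementary. If we condition on the weights and let the observations vary, dependence among the weights no longer matters. If we bound a moment of the supremum in place of its mean, the entropy integral becomes a geometric series, and Markov's inequality gives the tail.

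The contributions are as follows:

- We prove the posterior regret theorem from one short lemma, without citing a maximal, multiplier, or concentration inequality.
- The same proof gives the finite-sample bound, with its $\sqrt{\log(1/\delta)}$ dependence and explicit constants.
- The argument needs no balance between folds, and it extends to other weights and to square-integrable scores.

Section 2 fixes the setting, Section 3 gives the decomposition, and Section 4 states the theorem. Section 5 discusses scope. The appendices contain related work, extensions, and proofs.

## 2 CAUSAL AND BAYESIAN POLICY FRAMEWORK

### 2.1 Causal policy learning

The data $\mathcal D_n$ consist of $n$ independent observations $O_i=(X_i,A_i,Y_i)$ with law $\mathcal P_0$. Their components are covariates, a binary treatment, and an outcome. We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation under this sampling law. A policy is a measurable map $\pi:\mathcal X\to[0,1]$ in a class $\Pi$. In terms of potential outcomes, its welfare is
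$$W(\pi;\mathcal P_0)=\mathbb E_0[\pi(X)\{Y(1)-Y(0)\}].$$

**Assumption 1** (Causal identification)**.** *We have $Y=Y(A)$ and $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid X$. For some $\kappa>0$, the propensity $\mathbb P_0(A=1\mid X)$ lies in $[\kappa,1-\kappa]$ almost surely.*

A nuisance value $\vartheta$ determines a measurable score $\phi_\vartheta(O;\pi)$. Its mean on a fresh observation, with $\vartheta$ fixed, is $W(\pi;\mathcal P_0,\vartheta)=\mathbb E_0\phi_\vartheta(O;\pi)$.

### 2.2 Posterior welfare via Bayesian bootstrap

Fix a partition of the sample into folds $I_1,\dots,I_K$ of sizes $n_k$, with $K$ fixed. The nuisance law $q_{-k}$ depends only on the observations outside $I_k$. Given $\mathcal D_n$, the vector $\theta=(\theta_1,\dots,\theta_K)$ has any joint law with marginals $q_{-k}$.

The weights $B\sim\mathrm{Dirichlet}(1,\dots,1)$ are independent of $(\mathcal D_n,\theta)$ and define the Bayesian-bootstrap draw $\mathcal P$ (Rubin, 1981). Write $|\cdot|$ for Euclidean length. Since $B_i\sim\mathrm{Beta}(1,n-1)$,
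$$\mathbb EB_i=\frac1n,\qquad \mathbb E|B|^2=\frac{2}{n+1}\le\frac2n. \tag{1}$$

A posterior draw of welfare is
$$W(\pi;\mathcal P,\theta)=\sum_{k=1}^K\sum_{i\in I_k}B_i\,\phi_{\theta_k}(O_i;\pi).$$
Let $\pi^*_\Pi(\mathcal P,\theta)$ be any measurable choice of its maximizer over $\Pi$. The regret of this rule and the uniform welfare error are
$$\mathrm{Reg}=\sup_{\pi\in\Pi}W(\pi;\mathcal P_0)-W\{\pi^*_\Pi(\mathcal P,\theta);\mathcal P_0\},\qquad \rho=\sup_{\pi\in\Pi}|W(\pi;\mathcal P,\theta)-W(\pi;\mathcal P_0)|.$$
Unsubscripted $\mathbb P$ and $\mathbb E$ cover all randomness, so conditioning on $\mathcal D_n$ gives the posterior. We write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

## 3 METHOD

### 3.1 Decomposition of welfare uncertainty

Center each score at its population mean, keeping its random weight:
$$\Delta_k(\pi)=\sum_{i\in I_k}B_i\{\phi_{\theta_k}(O_i;\pi)-W(\pi;\mathcal P_0,\theta_k)\}.$$
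Because the weights sum to one,
$$W(\pi;\mathcal P,\theta)-W(\pi;\mathcal P_0)=\underbrace{\sum_k\Delta_k(\pi)}_{\text{weighted sampling error}}+\underbrace{\sum_k\sum_{i\in I_k}B_i\{W(\pi;\mathcal P_0,\theta_k)-W(\pi;\mathcal P_0)\}}_{\text{nuisance bias}}. \tag{2}$$
Given $(B,\theta_k)$, the summands of $\Delta_k(\pi)$ are independent and centered. We therefore need only an inequality for deterministic weights.

### 3.2 Comparison with the original proof

The CUBO paper passes through the unweighted empirical welfare in its Eq. (49). This creates an additional process with coefficients $B_i-1/n$, which is then bounded with the data held fixed. That process does not occur in (2).

Table 1: Ingredients of the two proofs.

| Task | CUBO proof | Present proof |
|---|---|---|
| Uniformity over policies | Symmetrization, sub-Gaussian increments, entropy integral | Symmetrization, one even moment, geometric series |
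| Bootstrap weights | Gamma–Dirichlet factorization, normalizer bound, second symmetrization | The two moments in (1) |
| High probability | Bounded differences, McDiarmid's inequality, union bound over folds | Markov's inequality for the same moment |

## 4 THEORY

We use the regularity conditions of the CUBO paper.

**Assumption 2** (Sampling and policy-class regularity)**.** *Both potential outcomes are integrable. For each $k$ and almost every draw $\theta_k$, the score factors as $\phi_{\theta_k}(O;\pi)=\pi(X)\phi_{\theta_k}(O;1)$, with $|\phi_{\theta_k}(O;1)|\le M$ almost surely for a constant $M\in(0,\infty)$. The class $\Pi$ is nonempty, pointwise measurable, and VC-subgraph of dimension $v$. For some $A_\Pi\ge e$, its covering numbers under every probability law $Q$ on $\mathcal X$ satisfy*
$$N(\epsilon,\Pi,L_2(Q))\le(A_\Pi/\epsilon)^v,\qquad 0<\epsilon\le1. \tag{3}$$

As in the original proof, the VC condition enters only through (3), and we take $v\ge1$. If $v=0$, the class has one member and the regret is zero. The posterior nuisance bias is
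$$b_n=\sum_{k=1}^K\frac{n_k}{n}\int\beta(\vartheta)\,q_{-k}(d\vartheta),\qquad \beta(\vartheta)=\sup_{\pi\in\Pi}|W(\pi;\mathcal P_0,\vartheta)-W(\pi;\mathcal P_0)|.$$

**Theorem 1** (Posterior welfare-regret bound; Anonymous, 2026)**.** *Let Assumptions 1 and 2 hold, and suppose $b_n=O_{\mathbb P_0}(r_n)$ for deterministic positive $r_n\to0$. Then, for any deterministic $C_n\to\infty$,*
$$\mathbb P\Big[\mathrm{Reg}>C_n\{M\sqrt{v/n}+r_n\}\,\Big|\,\mathcal D_n\Big]\xrightarrow{\ \mathbb P_0\ }0. \tag{4}$$
*Moreover, with no condition on $b_n$, for every $n$ and $\delta\in(0,1)$ the following holds with $\mathbb P_0$-probability at least $1-\delta$:*
$$\tfrac12\mathbb E[\mathrm{Reg}\mid\mathcal D_n]\le\mathbb E[\rho\mid\mathcal D_n]\le50M\sqrt{\frac{K\lceil v\log A_\Pi+\log(1/\delta)\rceil}{n}}+b_n. \tag{5}$$

Statement (4) is Theorem 1 of the CUBO paper. Statement (5) gives its Lemma 3 and Eq. (31) with $C=50\sqrt{K(1+\log A_\Pi)}$, and its Eq. (32) then follows by Markov's inequality. The original condition $n_k\ge cn$ is not needed. The class $\Pi$ and the numbers $v$ and $M$ may vary with $n$, provided $A_\Pi$ stays bounded. The proof is in Appendix C.

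## 5 DISCUSSION

For this regret bound, the Bayesian bootstrap behaves like a fixed weighting of squared length $2/n$, and it needs no separate analysis. The proof still uses one symmetrization and a short chaining recursion, which is what avoids a factor $\sqrt{\log n}$. It does not address Theorem 2 of the CUBO paper, a separate statement about Monte Carlo error for a fixed dataset.

## REFERENCES

Anonymous. CUBO: Uncertainty-aware causal policy learning via Bayesian bootstrap. Submission to ICLR 2027, 2026.

Susan Athey and Stefan Wager. Policy learning with observational data. *Econometrica*, 89(1):133–161, 2021.

Guang Cheng and Jianhua Z. Huang. Bootstrap consistency for general semiparametric M-estimation. *The Annals of Statistics*, 38(5):2884–2915, 2010.

Sjoerd Dirksen. Tail bounds via generic chaining. *Electronic Journal of Probability*, 20(53):1–29, 2015.

Qiyang Han and Jon A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. *The Annals of Statistics*, 47(4):2286–2319, 2019.

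David Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

Toru Kitagawa and Aleksey Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86(2):591–616, 2018.

Shuangge Ma and Michael R. Kosorok. Robust semiparametric M-estimation and the weighted bootstrap. *Journal of Multivariate Analysis*, 96(1):190–217, 2005.

Guillaume Maillard and Adrien Saumard. Concentration of the bootstrap empirical process, with applications to statistical inference. *arXiv preprint arXiv:2603.29415*, 2026.

Charles F. Manski. Statistical treatment rules for heterogeneous populations. *Econometrica*, 72(4):1221–1246, 2004.

Gilles Pisier. Some applications of the metric entropy condition to harmonic analysis. In *Banach Spaces, Harmonic Analysis, and Probability Theory*, Lecture Notes in Mathematics 995. Springer, 1983.

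David Pollard. *Empirical Processes: Theory and Applications*. Institute of Mathematical Statistics, 1990.

Jens Præstgaard and Jon A. Wellner. Exchangeably weighted bootstraps of the general empirical process. *The Annals of Probability*, 21(4):2053–2086, 1993.

Donald B. Rubin. The Bayesian bootstrap. *The Annals of Statistics*, 9(1):130–134, 1981.

Aad W. van der Vaart and Jon A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 2nd edition, 2023.

Haonan Ye. Nonparametric Bayesian policy learning. *arXiv preprint arXiv:2605.17068*, 2026.

## A RELATED WORK

**Bayesian policy learning and posterior regret.** The theorem and its setting belong to Anonymous (2026). We keep three standard steps from that proof: conditioning fold by fold, covering $\Pi$ under a measure proportional to the squared coefficients, and combining $\mathrm{Reg}\le2\rho$ with Markov's inequality. The closest earlier theorem is that of Ye (2026). It permits a nonzero prior base measure and outcomes with slightly more than two moments, but has no fitted nuisances and so does not imply Theorem 1. Our step-by-step comparison is with the CUBO proof only.

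**Weighted bootstrap and multiplier processes.** Præstgaard & Wellner (1993) and Maillard & Saumard (2026) study the bootstrap process centered at the empirical measure. Working under the joint law of weights and data is also an established idea (Ma & Kosorok, 2005; Cheng & Huang, 2010). Closest to (2) is Theorem 1 of Han & Wellner (2019), which treats population-centered functions with arbitrarily dependent multipliers. It could bound the mean of $\sup_\pi|\Delta_k(\pi)|$, but that route needs a multiplier inequality on top of a Rademacher bound. Since (3) holds for every $Q$, the weights can be absorbed into the Rademacher bound directly.

**Moment bounds for suprema.** Lemma 1 is classical in kind, and we claim no novelty for its ingredients. Pollard (1990) proves moment inequalities of this type for independent, non-identically distributed processes. For symmetrization, see van der Vaart & Wellner (2023, Section 2.3). Chaining with a fixed moment goes back to Kolmogorov, and to Pisier (1983) for general index sets. Dirksen (2015) obtains sharp tails by chaining moments. Our contribution is to reduce the whole theorem to one such bound.

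## B ADDITIONAL THEORETICAL RESULTS

Nothing in this appendix is used to prove Theorem 1.

### B.1 Other weights and unbounded scores

**Proposition 1** (Weaker conditions)**.** *(a) Theorem 1 holds for any random probability vector $B$ that is independent of $(\mathcal D_n,\theta)$ and satisfies $\mathbb EB_i=1/n$ and $\mathbb E|B|^2\le2/n$. (b) Statement (4) remains true if the bound on the score is weakened to $\mathbb E_0\phi_{\theta_k}(O;1)^2\le M^2$ for each $k$ and almost every $\theta_k$.*

Part (a) includes empirical welfare maximization, where $|B|^2=1/n$, and Efron's bootstrap, where $\mathbb E|B|^2=(2n-1)/n^2$.

### B.2 The entropy condition

Condition (3) is Eq. (16) in Assumption 2 of the CUBO paper. Assuming only the VC condition would change only the constants, in either proof.

Indeed, Haussler (1995) shows that a class of sets of VC dimension $v$ has an $\eta$-cover of size at most $e(v+1)(2e/\eta)^v$ in the symmetric-difference distance of any probability measure, for $0<\eta\le1$. Apply this to the subgraphs under $Q\otimes\mathrm{Unif}[0,1]$ with $\eta=\epsilon^2$. Since $|\pi-\pi'|^2\le|\pi-\pi'|$, we get $N(\epsilon,\Pi,L_2(Q))\le(2e/\epsilon)^{2v}$. This is (3) with $2v$ in place of $v$.

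## C PROOFS

By pointwise measurability and dominated convergence, each supremum over $\Pi$ equals a supremum over a fixed countable subclass, and is therefore measurable.

### C.1 A weighted moment bound

**Lemma 1** (Fixed weights)**.** *Assume (3), and let $q\ge v\log A_\Pi$ be an integer. Let $O_1,\dots,O_m$ be iid from $\mathcal P_0$. Fix $w\in\mathbb R^m$ and a measurable $g$ with $|g|\le M$ almost surely, and put $f_\pi(O)=\pi(X)g(O)$. Then*
$$\Big\|\sup_{\pi\in\Pi}\Big|\sum_iw_i\{f_\pi(O_i)-\mathbb E_0f_\pi\}\Big|\Big\|_{2q}\le17M\sqrt q\,|w|. \tag{6}$$

*Proof.* **Random signs.** Replace $\mathbb E_0f_\pi$ in the $i$th term by $f_\pi(O_i')$, where $(O_i')$ is an independent copy of the sample. By Jensen's inequality, this cannot decrease the norm. Swapping $O_i$ and $O_i'$ preserves the joint law, so we may multiply the differences by independent uniform signs $\varepsilon_i$. By the triangle inequality, the left side of (6) is at most
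$$2\Big\|\sup_{\pi}\Big|\sum_i\varepsilon_ic_i\pi(X_i)\Big|\Big\|_{2q},\qquad c_i=w_ig(O_i). \tag{7}$$
Now fix the observations, so that only the signs are random. Since $|c|\le M|w|$ and $10\sqrt e<17$, it suffices to show, for $c\ne0$, that
$$\Big\|\sup_{t\in T}|\langle\varepsilon,t\rangle|\Big\|_{2q}\le5\sqrt{eq},\qquad T=\big\{(c_i\pi(X_i)/|c|)_{i\le m}:\pi\in\Pi\big\}. \tag{8}$$

**Finitely many vectors.** In the expansion of $\mathbb E\langle\varepsilon,u\rangle^{2q}$, only terms with all exponents even survive. Replacing the signs by standard Gaussians can only increase these terms. Hence
$$\mathbb E\langle\varepsilon,u\rangle^{2q}\le1\cdot3\cdots(2q-1)\,|u|^{2q}\le q^q|u|^{2q},$$
where the last step is the AM–GM inequality. Bounding a maximum of $2q$th powers by their sum gives
$$\Big\|\max_{l\le N}|\langle\varepsilon,u_l\rangle|\Big\|_{2q}\le N^{1/(2q)}\sqrt q\,\max_{l\le N}|u_l|. \tag{9}$$

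**The whole class.** Euclidean distance on $T$ is $L_2(Q)$ distance on $\Pi$ for $Q=|c|^{-2}\sum_ic_i^2\delta_{X_i}$. By (3), for each $j\ge1$ we can cover $T$ by at most $(A_\Pi4^j)^v\le(e4^j)^q$ balls of radius $4^{-j}$, each meeting $T$. Let $T_j$ be their centers. Since $T$ lies in the unit ball, take $T_0=\{0\}$.

Each $t\in T_j$ is within $4^{-j}+4^{1-j}=5\cdot4^{-j}$ of some $t^-\in T_{j-1}$. Put $G_j=\max_{t\in T_j}|\langle\varepsilon,t\rangle|$. Applying (9) to the vectors $t-t^-$ gives
$$\|G_j\|_{2q}\le\|G_{j-1}\|_{2q}+(e4^j)^{1/2}\sqrt q\cdot5\cdot4^{-j}=\|G_{j-1}\|_{2q}+5\sqrt{eq}\,2^{-j}.$$
As $G_0=0$, we have $\|G_j\|_{2q}\le5\sqrt{eq}$ for all $j$. The supremum in (8) is at most $G_j+\sqrt m\,4^{-j}$, and letting $j\to\infty$ proves (8). □

### C.2 Posterior regret

*Proof of Theorem 1.* Fix an integer $q\ge v\log A_\Pi$. Put $B^{(k)}=(B_i)_{i\in I_k}$ and $Z_k=\sup_\pi|\Delta_k(\pi)|/|B^{(k)}|$.

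The law of $(B,\theta_k)$ given $\mathcal D_n$ depends only on observations outside $I_k$. Hence $(B,\theta_k)$ is independent of the observations in $I_k$. Conditioning on this pair and applying Lemma 1 with $w=B^{(k)}$ and $g=\phi_{\theta_k}(\cdot\,;1)$ gives
$$\|Z_k\|_{2q}\le17M\sqrt q.$$

By (2),
$$\rho\le\sum_k|B^{(k)}|\,Z_k+\sum_k\beta(\theta_k)\sum_{i\in I_k}B_i.$$
Take expectations given $\mathcal D_n$, using (1) and the independence of $B$ from $(\mathcal D_n,\theta)$. The second sum contributes exactly $b_n$. For the first, apply Cauchy–Schwarz with $\sum_k|B^{(k)}|^2=|B|^2$. This gives
$$\mathbb E[\rho\mid\mathcal D_n]\le U+b_n,\qquad U=\Big(\frac2n\sum_k\mathbb E[Z_k^2\mid\mathcal D_n]\Big)^{1/2}. \tag{10}$$
The triangle inequality in $L^q$ and conditional Jensen yield
$$\|U\|_{2q}\le\Big(\frac2n\sum_k\|Z_k\|_{2q}^2\Big)^{1/2}\le25M\sqrt{Kq/n}. \tag{11}$$

The rule $\pi^*_\Pi(\mathcal P,\theta)$ maximizes a function that is uniformly within $\rho$ of $W(\cdot\,;\mathcal P_0)$, so $\mathrm{Reg}\le2\rho$. Take $q=\lceil v\log A_\Pi+\log(1/\delta)\rceil$. By Markov's inequality for $U^{2q}$, the probability that $U$ exceeds twice the bound in (11) is at most $4^{-q}\le\delta$. Together with (10), this proves (5).

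Finally, put $a_n=M\sqrt{v/n}+r_n$. Since $\delta$ is arbitrary, (5) gives $\mathbb E[\mathrm{Reg}\mid\mathcal D_n]=O_{\mathbb P_0}(a_n)$. Once $C_n>0$,
$$\mathbb P[\mathrm{Reg}>C_na_n\mid\mathcal D_n]\le\frac{\mathbb E[\mathrm{Reg}\mid\mathcal D_n]}{C_na_n}=O_{\mathbb P_0}(1/C_n),$$
which proves (4). □

### C.3 Weaker conditions

*Proof of Proposition 1.* For (a), set $Z_k=0$ when $B^{(k)}=0$. The proof above then uses only the listed properties of $B$.

For (b), take $q=\lceil v\log A_\Pi\rceil$ and carry out the symmetrization (7) in $L^2$. Given the observations, (8) bounds the $L^2$ norm of the signed supremum by $5\sqrt{eq}\,|c|$. Since $\mathbb E|c|^2\le M^2|w|^2$, we obtain $\|Z_k\|_2\le17M\sqrt q$, and so $\|U\|_2\le25M\sqrt{Kq/n}$. By (10), $\mathbb E[\mathrm{Reg}\mid\mathcal D_n]\le2(U+b_n)=O_{\mathbb P_0}(a_n)$, and (4) follows as before. □
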